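# A Direct Proof of Duality for Maximizations with Respect to Cones

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Lagrangian duality for vector-valued objectives was studied in finite dimensions by Tanino and Sawaragi [12] and in normed spaces by Corley [3]. The main result of [3], its Theorem 4, concerns concave problems that satisfy Slater's condition and whose ordering cones have interior points. It asserts that every weak maximal value of the primal problem is a weak minimal value of the dual. Set-valued versions appear in Corley [4] and in Hernández, Löhne, Rodríguez-Marín, and Tammer [7].

The difficulty lies in finding a multiplier, and the usual method is scalarization. In [3], and in Dinh, Goberna, Long, and López [5, Theorem 3.9], a separation in the objective space is followed by a scalar multiplier theorem. Nonlinear scalarizations are combined with scalar duality by Boţ, Grad, and Wanka [2]. The simplest earlier proof known to me uses one separation in the product of the objective and constraint spaces, as in [7, Theorem 3.8].

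Here Corley's theorem is proved under its original hypotheses with no scalarizing functional, no separation theorem, and no scalar multiplier theorem. The multiplier is built one dimension at a time. In each new direction, the values that are too large and those that are too small form two disjoint nonempty open subsets of the real line, so some value is neither. Only Zorn's lemma and the connectedness of the real line are quoted.

The ingredients are classical. Extension by one dimension is the method of Helly, M. Riesz, Hahn, and Banach, and a maximal subspace is combined with connectedness in a standard proof of the geometric Hahn–Banach theorem [10, Chap. II, 3.1]. Measuring improvement along a fixed direction is familiar from Pascoletti and Serafini [8] and Gerth and Weidner [6], and rank-one multipliers already occur in [3]. Multipliers are derived from theorems of Hahn–Banach type in [9, 11]. For a real objective and finitely many constraints, Basu, Martin, and Ryan [1] treat the multipliers one at a time by elimination. The contribution of this paper is to apply the extension argument to the vector multiplier itself, which removes the intermediate stages.

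## 2. PRELIMINARIES

Let $X,Y,Z$ be real normed spaces, with zero elements written $\theta$. Let $C\subset Y$ and $D\subset Z$ be pointed convex cones containing $\theta$, with interiors $C^\circ$ and $D^\circ$. Neither cone is assumed closed.

**Definition 1.** Write $y_1\le_C y_2$ when $y_2-y_1\in C$, and $y_1\ll_C y_2$ when $y_2-y_1\in C^\circ$. The relation $\le_D$ is defined likewise. For $B\subset Y$ with closure $\overline B$, put

$$
\begin{aligned}
\operatorname{wmax}B&=\{b\in B:\text{ no }y\in B\text{ satisfies }b\ll_C y\},\\
\operatorname{wmin}B&=\{b\in B:\text{ no }y\in B\text{ satisfies }y\ll_C b\},\\
\operatorname{wsup}B&=\operatorname{wmax}\overline B .
\end{aligned}
$$

**Definition 2.** $B^+(Z,Y)$ is the set of bounded linear maps $s:Z\to Y$ with $s(D)\subset C$.

**Definition 3.** A map $f$ from a convex set $A\subset X$ into $Y$ is *$C$-concave* when

$$\alpha f(x)+(1-\alpha)f(x')\le_C f(\alpha x+(1-\alpha)x')\qquad(x,x'\in A,\ 0\le\alpha\le1).$$

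For maps into $Z$, $D$-concavity is defined in the same way.

Two facts about cones will be used.

**Property 1.** $C^\circ+C\subset C^\circ$, and $\alpha C^\circ\subset C^\circ$ for $\alpha>0$. Indeed, both sets on the left are open subsets of $C$.

**Property 2.** If $e\in C^\circ$ and $y\in Y$, then $y+re\in C^\circ$ for all large $r$. Indeed, $y+re=r(e+y/r)$, and $e+y/r\to e$.

## 3. THE PRIMAL, SADDLEPOINT, AND DUAL PROBLEMS

The three problems are those of [3]. Let $A\subset X$, $f:A\to Y$, and $g:A\to Z$.

**Definition 4 (Primal).** A point $x\in A$ is *feasible* for the problem

$$\text{(P)}\qquad \underset{x\in A}{\text{maximize}}\ f(x)\quad\text{subject to }g(x)\in D$$

if $g(x)\in D$. A feasible $x_0$ is a *weak maximal point* for P if no feasible $x$ satisfies $f(x_0)\ll_C f(x)$.

**Definition 5 (Saddlepoint).** Put $L(x,s)=f(x)+sg(x)$. A pair $(x_0,s_0)\in A\times B^+(Z,Y)$ is a *weak saddlepoint* of $L$ if

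$$\text{no }x\in A\text{ satisfies }L(x_0,s_0)\ll_C L(x,s_0),\tag{1}$$

$$\text{no }s\in B^+(Z,Y)\text{ satisfies }L(x_0,s)\ll_C L(x_0,s_0).\tag{2}$$

**Definition 6 (Dual).** Put

$$W(s)=\operatorname{wsup}\,(f+sg)(A),\qquad V=\bigcup_{s\in B^+(Z,Y)}W(s).$$

The *weak dual problem* WD is to determine $\operatorname{wmin}V$.

## 4. SADDLEPOINT OPTIMALITY CONDITIONS

The multiplier is constructed first. The statement is that of [3, Theorem 2].

**Theorem 1.** *Assume that $C^\circ\ne\emptyset$, that $A$ is convex, that $f$ is $C$-concave and $g$ is $D$-concave, and that $g(x_1)\in D^\circ$ for some $x_1\in A$. Then for each weak maximal point $x_0$ for P there is an $s_0\in B^+(Z,Y)$ such that $s_0g(x_0)=\theta$ and $(x_0,s_0)$ is a weak saddlepoint of $L$.*

*Proof.* Fix $e\in C^\circ$. Let $K$ be the set of pairs $(z,r)\in Z\times\mathbb R$ for which some $x\in A$ satisfies

$$z\le_D g(x)\qquad\text{and}\qquad f(x_0)\ll_C f(x)+re.\tag{3}$$

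By concavity and Property 1, a convex combination of triples $(x,z,r)$ satisfying (3) again satisfies (3). Hence $K$ is convex.

Call a linear functional on a subspace of $Z$ *admissible* if its graph misses $K$. The zero functional on $\{\theta\}$ is admissible because $x_0$ is a weak maximal point. The union of a chain of admissible functionals, ordered by extension, is admissible. By Zorn's lemma there is a maximal one, $u:M\to\mathbb R$.

We claim that $M=Z$. Otherwise fix $w\in Z\setminus M$. For each real $t$ the extension $m+\lambda w\mapsto u(m)+\lambda t$ is not admissible, so

$$(m+\lambda w,\ u(m)+\lambda t)\in K\qquad\text{for some }m\in M,\ \lambda\in\mathbb R.\tag{4}$$

Since $u$ is admissible, (4) never holds with $\lambda=0$. Thus $\mathbb R=T_+\cup T_-$, where $T_+$ consists of those $t$ for which (4) holds with some $\lambda>0$, and $T_-$ of those for which it holds with some $\lambda<0$.

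* *Both sets are open.* With $x,m,\lambda$ held fixed, a small change in $t$ preserves (3), because $C^\circ$ is open.
* *Both are nonempty.* Since $g(x_1)\in D^\circ$, we have $\lambda w\le_D g(x_1)$ for small $\lambda\neq0$ of either sign. By Property 2, the triple $(x_1,\lambda w,\lambda t)$ satisfies (3) when $t$ is chosen to make $\lambda t$ large.
* *They are disjoint.* For fixed $t$, the pairs $(m,\lambda)$ satisfying (4) form a convex set. If both signs of $\lambda$ occurred in it, so would $\lambda=0$.

This contradicts the connectedness of $\mathbb R$, and the claim follows.

Define $s_0(z)=u(z)e$ for $z\in Z$. Admissibility now reads:

$$\text{no }x\in A\text{ and }z\le_D g(x)\text{ satisfy }f(x_0)\ll_C f(x)+s_0(z).\tag{5}$$

Taking $x=x_0$ shows that $u(z)\le0$ whenever $z\le_D g(x_0)$. This applies to every $z\in-D$, so $u\ge0$ on $D$. It also applies to $z=g(x_0)\in D$, so $u(g(x_0))=0$. Since $u\ge0$ on a ball about $g(x_1)$, we have $|u(z)|\le u(g(x_1))$ on a ball about $\theta$, and $u$ is bounded. Therefore $s_0\in B^+(Z,Y)$, $s_0g(x_0)=\theta$, and $L(x_0,s_0)=f(x_0)$.

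Condition (1) is the case $z=g(x)$ of (5). If (2) failed for some $s$, then $f(x_0)\le_C L(x_0,s)\ll_C f(x_0)$. Property 1 would give $f(x_0)\ll_C f(x_0)$, which weak maximality excludes. ∎

For comparison, the product-space proof starts from a separation theorem, which supplies a nonzero pair of functionals $(l,u)$ on $Y$ and $Z$. One must then determine the signs of both, exclude $l=0$, show that $l$ is strictly positive on $C^\circ$, normalize it, and convert a scalar inequality back into (1). Every step involving $l$ is absent above. The Zorn argument is not an added cost, since an extension argument of the same kind lies inside the proof of the separation theorem. The sublinear functionals and gauges by which that theorem is usually reached are not needed.

When $Z$ is finite dimensional, even Zorn's lemma can be dropped, whatever the dimensions of $X$ and $Y$. It suffices to take an admissible functional whose domain has the largest dimension.

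## 5. DUALITY RELATIONSHIPS

The main theorem [3, Theorem 4] now follows. Its hypothesis $D^\circ\ne\emptyset$ is included in the Slater condition below.

**Theorem 2.** *Let $C\subset Y$ and $D\subset Z$ be pointed convex cones with $C^\circ\ne\emptyset$. Assume that $A$ is convex, that $f$ is $C$-concave and $g$ is $D$-concave, and that $A\cap g^{-1}(D^\circ)\ne\emptyset$. Then every weak maximal point $x_0$ for P has the following properties.*

*(a) $f(x_0)\in\operatorname{wmin}V$.*

*(b) For every $y_0\in\operatorname{wmin}V$, both $f(x_0)\ll_C y_0$ and $y_0\ll_C f(x_0)$ are false.*

*Proof.* (a) Take $s_0$ from Theorem 1. The set $(f+s_0g)(A)$ contains $L(x_0,s_0)=f(x_0)$. By (1) it misses the open set $f(x_0)+C^\circ$, and hence so does its closure. Thus $f(x_0)\in W(s_0)\subset V$.

Now let $s\in B^+(Z,Y)$ and $y\ll_C f(x_0)$. Since $sg(x_0)\in C$, Property 1 gives $y\ll_C f(x_0)+sg(x_0)$, so $y\notin W(s)$. Hence no $y\in V$ satisfies $y\ll_C f(x_0)$.

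(b) By (a), both $f(x_0)$ and $y_0$ belong to $\operatorname{wmin}V$. By Definition 1, no two elements of this set are related by $\ll_C$. ∎

Part (a) also gives [3, Corollary 3]: under the same hypotheses, if $\operatorname{wmin}V$ is empty, then P has no weak maximal point.

## EXAMPLE

The extension step can be seen explicitly in a problem with one constraint. Take $A=X=Z=\mathbb R$, $D=[0,\infty)$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $f(x)=(x,2x)$, and $g(x)=-x$. The only weak maximal point is $x_0=0$. With $e=(1,1)$,

$$K=\{(z,r):r>\max(z,2z)\}.$$

Extend the zero functional from $\{0\}$ in the direction $w=1$. The values of $t$ excluded by (4) are

$$T_-=(-\infty,1),\qquad T_+=(2,\infty).$$

Each remaining value $t\in[1,2]$ gives a multiplier $s_0(z)=tz\,(1,1)$. Indeed, the vector $L(x,s_0)=x\,(1-t,\,2-t)$ never has both coordinates positive, so $f(x_0)=(0,0)$ belongs to $W(s_0)$.
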